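\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{asmp}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Es}{\mathrm{E}_*}
\newcommand{\sX}{\mathcal{X}}
\newcommand{\sP}{\mathcal{P}}
\newcommand{\sH}{\mathcal{H}}
\newcommand{\sD}{\mathcal{D}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\Var}{\mathrm{Var}}

\title{Sharp geometric rate of random scan Coordinate Ascent\\ Variational Inference, with or without strong log-concavity}
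\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study random scan Coordinate Ascent Variational Inference with $K$ blocks for a log-concave target with block-smooth potential. Lavenant and Zanella [arXiv:2406.07292] bound the expected optimality gap after $n$ updates by $\mathcal O(1/n)$. Under strong convexity with parameter $\lambda^*$ they obtain the geometric rate $1-\lambda^*/K$, which is optimal up to a factor two in the number of updates. We improve both results under the same assumptions. First, convergence is geometric for every such target, even if $\lambda^*=0$. The rate is governed by a spectral gap of the mean-field problem, which we show is always positive. Second, we close the factor two by finding the exact worst-case rate $1-r_K(\lambda^*)/K$ for every $K$ and $\lambda^*>0$. Here $r_K(\lambda^*)\geq 2\lambda^*/(1+\lambda^*)$ is a root of an explicit quadratic. The bounds are global and non-asymptotic: the sharp rate applies after an explicit burn-in, in which the dimension does not appear.
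\end{abstract}

\noindent\textbf{Key words.} Mean-field variational inference, randomized coordinate descent, log-concavity, spectral gap, Poincar\'e inequality, iteration complexity.

\section{Introduction}

Consider a probability density $\pi\propto e^{-U}$ on $\sX=\sX_1\times\dots\times\sX_K$, where $K\geq2$ and the sets $\sX_k\subseteq\R^{d_k}$ are closed and convex with non-empty interior. Mean-field variational inference (MF-VI) replaces $\pi$ by a solution $q^*$ of
\begin{equation}\label{eq:MF}
\min_{q\in\sP^{\otimes K}(\sX)}F(q),\qquad F(q)=\KL(q\|\pi),
\end{equation}
where $\sP^{\otimes K}(\sX)$ is the set of product distributions $q=q_1\otimes\dots\otimes q_K$. Write $q_{-k}$ for the product of all factors but the $k$-th. For fixed $q_{-k}$, the best choice of the remaining factor is
\begin{equation}\label{eq:update}
q_k^+(x_k)\propto\exp\Big(-\int U(x_k,x_{-k})\,q_{-k}(dx_{-k})\Big).
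\end{equation}
Coordinate Ascent Variational Inference (CAVI) consists in repeating this update \cite{BKM17}. Its random scan version (RS-CAVI) starts from some $q^{(0)}\in\sP^{\otimes K}(\sX)$. At step $n$ it draws $k_n$ uniformly in $\{1,\dots,K\}$, independently of the past, and obtains $q^{(n+1)}$ by applying \eqref{eq:update} to the factor $k_n$ of $q^{(n)}$.

\paragraph{Convergence analysis of RS-CAVI}
When $U$ is convex, \eqref{eq:MF} is a geodesically convex problem in Wasserstein space. Arnese and Lacker \cite{AL24} used this fact to analyze the cyclic scan, and Lavenant and Zanella \cite{LZ24} to analyze the random scan. Let $G(q)=F(q)-F(q^*)$ and $G_0=G(q^{(0)})$. If $U$ is block-smooth with normalized convexity parameter $\lambda^*\in[0,1]$, the main theorem of \cite{LZ24} reads
\begin{equation}\label{eq:LZ}
\E[G(q^{(n)})]\leq\Big(1-\frac{\lambda^*}{K}\Big)^nG_0\quad\text{if }\lambda^*>0,
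\qquad
\E[G(q^{(n)})]\leq\frac{2KR^2}{n+2K}\quad\text{if }\lambda^*=0,
\end{equation}
where $R$ bounds $\sqrt{G_0}$ and the Wasserstein distance from the iterates to $q^*$. The lower bound recorded there for the geometric rate is $(1-\lambda^*/K)^2$.

These bounds mirror those of Euclidean coordinate descent, where convexity alone does not give a geometric rate. We show that CAVI behaves better. The entropy is strictly convex in every direction that is not a translation. Along translations, the objective sees the curvature of $U$ averaged over $q^*$, together with the boundary of $\sX$, and these cannot both degenerate if $e^{-U}$ is integrable. The Hessian of $F$ at $q^*$ therefore has a spectral gap $\gamma>0$ for \emph{every} target covered by \eqref{eq:LZ}, and $\gamma\geq\lambda^*$. Our main result, Theorem~\ref{thm:main}, turns this local quantity into a global geometric bound with rate $1-r_K(\gamma)/K$, where $r_K(\gamma)\geq2\gamma/(1+\gamma)$.

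The proof has two phases. Far from $q^*$ we combine the one-step inequalities of \cite{LZ24} with a new growth estimate for $G$. Near $q^*$ we work with densities instead of transport maps. In these coordinates RS-CAVI is a perturbation of the randomized Gauss--Seidel method, and we bound the perturbation independently of the dimension.

\paragraph{Related works}
To our knowledge \eqref{eq:LZ} is still the best general result for the uniform scan. Power \cite{P26} extends its first bound to non-uniform scans and allows separable non-smooth terms; for the uniform scan the rate remains $1-\lambda^*/K$. Geometric convergence without strong convexity is proved by Bhattacharya, Pati and Yang \cite{BPY23} and by Caprio, Corenflos and Power \cite{CCP26}, the latter including the random scan. These results do not need log-concavity, but they require weak interactions between blocks, which log-concavity does not imply. Uniqueness of $q^*$ is known for strictly convex $U$ \cite{LMY24,AL24}.

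Several of our tools have precedents. The Hessian of the mean-field objective underlies linear response methods \cite{GBJ15}, and variational iterations have been linearized in specific models \cite{WT06}. The additional convexity of the entropy away from translations is quantified in \cite{CE17}. Lyapunov functions that add a squared distance to the objective are due to Nesterov \cite{N12} and Lu and Xiao \cite{LX15}, who obtain the rate $1-2\lambda^*/(K(1+\lambda^*))$ for Euclidean coordinate gradient steps. Our worst-case example uses a matrix studied in \cite{SY21,LW19}.

\bigskip
\noindent Section~\ref{sec:main} contains the statements, Section~\ref{sec:background} the tools, and Section~\ref{sec:proof} the proof of the upper bounds. An approximation argument and the lower bounds are in the appendices.

\section{Main results}\label{sec:main}

We work under the assumption of \cite{LZ24}. Euclidean norms are denoted by $|\cdot|$.

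\begin{asmp}\label{ass}
There are $L_1,\dots,L_K>0$ and $\lambda^*\geq0$ such that each partial gradient $\nabla_kU$ exists and is $L_k$-Lipschitz in $x_k$, and $U(x)-\frac{\lambda^*}{2}\sum_kL_k|x_k|^2$ is convex.
\end{asmp}

Rescaling a block affects neither the algorithm nor the values of $F$, so \emph{we take $L_k=1$ throughout}. Fix a minimizer $q^*$ of \eqref{eq:MF}, which exists by weak compactness of the sublevel sets of $F$. We write $\Es$ for integration against $q^*$, and keep $\E$ and $\PP$ for the randomness of the scan.

Let $L\geq1$ be a Lipschitz constant of $\nabla U$, let $\beta\geq1$ bound the Poincar\'e constants of the factors $q_1^*,\dots,q_K^*$, and set
\[
\kappa=L\beta.
\]
One can always take $L\leq K$ and $\beta<\infty$, and one can take $\beta=1/\lambda^*$ if $\lambda^*>0$ (see Section~\ref{sec:background}).

Let $\sH$ be the Hilbert space of tuples $h=(h_1,\dots,h_K)$ with $h_k\in L^2(q_k^*)$ and $\Es h_k=0$, normed by $\|h\|^2=\sum_k\Es h_k^2$. The Hessian of $F$ at $q^*$, in the coordinates $q_k=(1+h_k)q_k^*$, is the self-adjoint operator $Q$ on $\sH$ defined by
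\begin{equation}\label{eq:Q}
\langle g,Qh\rangle=\sum_{k}\Es[g_kh_k]+\sum_{j\neq k}\Es[U\,g_jh_k].
\end{equation}
The \emph{mean-field spectral gap} is
\[
\gamma=\inf_{\|h\|=1}\langle h,Qh\rangle\leq1.
\]
Finally, for $\gamma\in(0,1]$ let $r_K(\gamma)$ be the smaller root of
\begin{equation}\label{eq:r}
P(x)=x^2-(\gamma+\Lambda+\gamma\Lambda)x+2\gamma\Lambda,\qquad\Lambda=K-(K-1)\gamma.
\end{equation}
By Lemma~\ref{lm:linear}, $r_K$ is increasing and $2\gamma/(1+\gamma)\leq r_K(\gamma)\leq1$. For instance $r_2(\gamma)=\gamma(2-\gamma)$, and $r_K(\gamma)\to2\gamma/(1+\gamma)$ as $K\to\infty$. The letter $C$ stands for universal constants, which may change from line to line.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, the minimizer $q^*$ is unique, $\gamma>0$ and $\gamma\geq\lambda^*$. For every $q^{(0)}$ with $G_0<\infty$, every $\eta\in(0,1/2]$ and every $n\geq0$, the iterates of RS-CAVI satisfy
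\begin{equation}\label{eq:main}
\E[G(q^{(n)})]\leq\Big(1-(1-\eta)\frac{r_K(\gamma)}{K}\Big)^{n-n_0}G_0.
\end{equation}
With $\ell=\log\big(K\kappa(1+G_0)/(\eta\gamma)\big)$, the burn-in $n_0$ can be chosen as follows.
\begin{enumerate}
\item[(a)] If $\lambda^*>0$,
\[
n_0=CK\log(1/\eta)\,\frac{\ell}{\lambda^*}.
\]
\item[(b)] For any $\lambda^*\geq0$,
\[
n_0=CK\log(1/\eta)\,\beta\Big(\frac{\ell}{\gamma}+\frac{\kappa^4}{\gamma^6}\,G_0\Big).
\]
\end{enumerate}
Moreover, for any $\lambda^*\geq0$, if $q^{(0)}$ is log-concave then a geometric bound holds with no burn-in:
\begin{equation}\label{eq:noburn}
\E[G(q^{(n)})]\leq\Big(1-\frac{1}{C\beta K}\min\Big\{\gamma,\frac{\gamma^6}{\kappa^4G_0}\Big\}\Big)^nG_0.
\end{equation}
\end{theorem}

Markov's inequality converts \eqref{eq:main} into a count of updates.

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm:main}, let $\epsilon>0$ and $p\in(0,1)$. Then $\PP(G(q^{(n)})<\epsilon)\geq1-p$ as soon as
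\[
n\geq n_0+\frac{K}{(1-\eta)\,r_K(\gamma)}\log_+\Big(\frac{G_0}{\epsilon p}\Big).
\]
\end{corollary}

To discuss optimality, define the geometric rate of RS-CAVI for the target $\pi$ as
\[
\rho(\pi)=\sup_{q^{(0)}:\,G_0<\infty}\ \limsup_{n\to\infty}\ \E[G(q^{(n)})]^{1/n}.
\]
Letting $\eta\to0$ in Theorem~\ref{thm:main} gives $\rho(\pi)\leq1-r_K(\gamma)/K$. The following lower bounds are proved in Appendix~\ref{app:lower}.

\begin{proposition}\label{prop:lower}\leavevmode
\begin{enumerate}
\item[(a)] Let $K\geq2$ and $\lambda\in(0,1]$. The centered Gaussian on $\R^K$ with precision matrix $\lambda\Id+(1-\lambda)\mathbf 1\mathbf 1^\top$ satisfies Assumption~\ref{ass} with $\lambda^*=\lambda$, and has $\rho(\pi)=1-r_K(\lambda)/K$.
\item[(b)] Every target satisfying Assumption~\ref{ass} has $\rho(\pi)\geq(1-\gamma/K)^2$.
\end{enumerate}
\end{proposition}

\begin{remark}[Sharpness of the rate]
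For given $K$ and $\lambda^*>0$, the largest value of $\rho(\pi)$ under Assumption~\ref{ass} is thus exactly $1-r_K(\lambda^*)/K$. Compared with \eqref{eq:LZ}, the coefficient of $\log(1/\epsilon)$ in the number of updates is divided by $r_K(\lambda^*)/\lambda^*\geq2/(1+\lambda^*)$, up to the arbitrary factor $1-\eta$. The result is uniform over the class: since we may take $\kappa\leq K/\lambda^*$, we have $\ell\leq2\log(K(1+G_0)/(\eta\lambda^*))$ in (a). In addition, for each individual target, strongly log-concave or not,
\[
\Big(1-\frac\gamma K\Big)^2\leq\rho(\pi)\leq1-\frac{2\gamma}{(1+\gamma)K}.
\]
Hence $\gamma$ determines $\log\rho(\pi)$ up to a factor $1+\mathcal O(\gamma)$. For Gaussian targets the left inequality is due to \cite{GPZ23}.
\end{remark}

\begin{remark}[Comparison in the convex case]
Fix a target with $\lambda^*=0$. The second bound in \eqref{eq:LZ} asks for order $R^2/(\epsilon p)$ updates. Corollary~\ref{cor} with $\eta=1/2$ asks for order $1+G_0+\log_+(1/(\epsilon p))$, and involves no bound on the trajectory. The implied constant depends on the target, and is large if $\gamma$ is small.
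\end{remark}

\begin{remark}[Control on $\gamma$]
Let $\bar\lambda$ be the smallest eigenvalue of the averaged Hessian $\Es[\nabla^2U]$. Lemma~\ref{lm:gap} gives $\gamma\geq\bar\lambda/(4\kappa)$. Thus curvature on the bulk of $q^*$ suffices for a quantitative rate, even if it vanishes at infinity as in logistic or Huber regression with a flat prior.
\end{remark}

\begin{remark}[The burn-in]\label{rk:burn}
The bound \eqref{eq:main} is informative only for $n>n_0$; before that one should use \eqref{eq:LZ} or \eqref{eq:noburn}. Appendix~\ref{app:lower} shows that $n_0=0$ is impossible even for Gaussian targets, and that the linear growth in $G_0$ in (b) is necessary. We do not claim that the powers of $\beta$, $\kappa$ and $\gamma$ in $n_0$ are optimal.
\end{remark}

\section{Background results and notation}\label{sec:background}

\paragraph{Convexity and smoothness}
The boundary of $\sX$ is Lebesgue negligible, so we work in its interior. A positive semi-definite matrix whose $K$ diagonal blocks are at most $\Id$ is at most $K\,\Id$. Applied to local mollifications of $U$, this shows that $\nabla U$ is $K$-Lipschitz (see also \cite[Lemma~1]{N12}). In particular $U$ grows at most quadratically and, almost everywhere,
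\[
\lambda^*\Id\preceq\nabla^2U\preceq L\,\Id,\qquad\nabla^2_{kk}U\preceq\Id.
\]
Every factor produced by \eqref{eq:update} is log-concave, and so has moments of all orders. The same holds for the factors of $q^*$, which is a fixed point of all updates:
\[
q_k^*\propto e^{-V_k},\qquad V_k=\int U\,dq_{-k}^*,\qquad\nabla^2V_k=\int\nabla_{kk}^2U\,dq^*_{-k}.
\]
Hence $U\in L^2(q^*)$. It follows from \eqref{eq:Q} that $Q-\Id$ is Hilbert--Schmidt, and its diagonal blocks vanish.

\paragraph{Optimal transport and the one-step decrease}
Let $W_2$ be the quadratic Wasserstein distance, and let $\sD$ be the set of product distributions with finite second moments and $F(q)<\infty$. The $W_2$-geodesic between two elements of $\sD$ consists of product distributions. For log-concave $\mu$, the function $\KL(\cdot\|\mu)$ is lower semicontinuous and convex along geodesics \cite[Section~9.4]{AGS08}. In particular the geodesic $(q_t)_{t\in[0,1]}$ from $q^*$ to $q\in\sD$ satisfies
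\begin{equation}\label{eq:geo}
G(q_t)\leq t\,G(q).
\end{equation}
Let $D_k(q)\geq0$ be the decrease of $F$ when the $k$-th factor of $q$ is updated, and let $D=\sum_kD_k$. One step of RS-CAVI from $q$ decreases $G$ by $D(q)/K$ on average. The two lemmas of \cite[Section~4]{LZ24} together state that, for $q\in\sD$ with $G(q)>0$,
\begin{equation}\label{eq:LZstep}
D(q)\geq\lambda^*G(q)\qquad\text{and}\qquad D(q)\geq\frac{G(q)^2}{2\max\{G(q),W_2^2(q,q^*)\}}.
\end{equation}
The second inequality is their case $\lambda^*=0$, which applies to every convex $U$.

\paragraph{Poincar\'e inequalities}
Let $C_P(\mu)$ be the best constant in $\Var_\mu(f)\leq C_P(\mu)\int|\nabla f|^2d\mu$. If $\mu$ is log-concave, then $C_P(\mu)\leq C\operatorname{tr}\operatorname{Cov}(\mu)$ \cite{KLS95,B99}, and the inequality extends by approximation to functions that are locally $H^1$ in the interior of the support. We also use the following facts from \cite[Chapter~4]{BGL14}. A $\lambda$-convex potential gives $C_P\leq1/\lambda$. The constant of a product is the largest constant of its factors, so $C_P(q^*)\leq\beta$. The function $e^{|\varphi|}$ is $\mu$-integrable when $C_P(\mu)^{1/2}\Lip(\varphi)<2$.

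Two further results will be needed. The first follows from the bound $W_2(\nu,\mu)\leq2\|\nu-\mu\|_{\dot H^{-1}(\mu)}$ of Peyre \cite{P18}; see also \cite{L20}. With $\chi^2(\nu\|\mu)=\Var_\mu(d\nu/d\mu)$, it reads
\begin{equation}\label{eq:peyre}
W_2^2(\nu,\mu)\leq4\,C_P(\mu)\,\chi^2(\nu\|\mu).
\end{equation}
Note that $\chi^2(\nu\|\mu)\leq1$ when $\nu\leq2\mu$. The second is a theorem of E.~Milman \cite{M09}: there is a universal $C_M\geq1$ such that every log-concave density $\mu$, in any dimension, satisfies
\begin{equation}\label{eq:milman}
C_P(\mu)^{1/2}\leq C_M\sup_{\Lip(f)\leq1}\iint|f(x)-f(y)|\,\mu(dx)\,\mu(dy).
\end{equation}

\paragraph{Velocity fields}
Let $g\in L^2(q_k^*)$ be centered. We call $v\in L^2(q_k^*;\R^{d_k})$ a \emph{velocity field} for $g$ if
\begin{equation}\label{eq:velocity}
\Es[gf]=\Es[v\cdot\nabla f]
\end{equation}
for every locally Lipschitz $f$ on the interior of $\sX_k$ whose gradient grows at most linearly. The next lemma is a form of the classical Bochner--Reilly inequality. Since $\sX_k$ need not be smooth or bounded, we prove it in Appendix~\ref{app:velocity}.

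\begin{lemma}\label{lm:velocity}
Let $g\in L^2(q_k^*)$ be centered.
\begin{enumerate}
\item[(i)] It has a velocity field with $\Es|v|^2\leq\beta\,\Es g^2$.
\item[(ii)] It has a velocity field with $\Es[v^\top\nabla^2V_k\,v]+\beta^{-1}\Es|v-\Es v|^2\leq\Es g^2$.
\end{enumerate}
\end{lemma}

Let $j\neq k$, let $v_j,v_k'$ be velocity fields for $g_j(x_j),g_k'(x_k)$, and let $Z\in L^2(q^*)$ depend on neither $x_j$ nor $x_k$. Applying \eqref{eq:velocity} in $x_j$ and then in $x_k$ gives
\begin{equation}\label{eq:ibp}
\Es[U\,g_jg_k'\,Z]=\Es[v_j^\top\nabla^2_{jk}U\,v_k'\,Z].
\end{equation}
Fubini's theorem applies because a product of independent square-integrable functions is square-integrable.

\paragraph{The objective relative to its minimizer}
For $q\in\sD$, the relation $q_k^*\propto e^{-V_k}$ yields
\begin{equation}\label{eq:decomp}
G(q)=\KL(q\|q^*)+I(q),\qquad I(q)=\int U\,d(q-q^*)-\sum_k\int V_k\,d(q_k-q_k^*).
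\end{equation}
Let $\varphi_k$ be the function $\int U\,d(q_{-k}-q^*_{-k})$ of $x_k$, centered under $q_k^*$. As a function of $q_k$ alone, $I(q)$ equals $\int\varphi_k\,dq_k$ plus a constant. The update \eqref{eq:update} becomes
\begin{equation}\label{eq:tiltupdate}
q_k^+\propto e^{-\varphi_k}q_k^*.
\end{equation}
If $q_k=(1+h_k)q_k^*$ with $h\in\sH$, then $\KL(q\|q^*)\leq\|h\|^2$ and $I(q)$ equals
\[
I(h)=\Es\Big[U\Big(\prod_k(1+h_k)-1-\sum_kh_k\Big)\Big].
\]
This is a continuous polynomial on all of $\sH$. It satisfies $I(0)=0$, $\nabla I(0)=0$ and $\nabla^2I(0)=Q-\Id$, and for $q$ as above $\nabla I(h)=(\varphi_1,\dots,\varphi_K)$.

\section{Proof of the main result}\label{sec:proof}

Assumption~\ref{ass} is in force throughout. We start with the non-degeneracy of the minimizer.

\begin{lemma}\label{lm:gap}
We have $\gamma\geq\max\{\lambda^*,\bar\lambda/(4\kappa)\}$ and $\gamma>0$.
\end{lemma}

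\begin{proof}
Given $h\in\sH$, let $v=(v_1,\dots,v_K)$ collect the fields of Lemma~\ref{lm:velocity}(ii), and put $m=\Es v$. Set
\[
A=\Es[v^\top\nabla^2U\,v]\geq0,\qquad B=\|h\|^2-\sum_k\Es[v_k^\top\nabla^2_{kk}U\,v_k]\geq\beta^{-1}\Es|v-m|^2.
\]
By \eqref{eq:ibp} and $\nabla^2_{kk}U\preceq\Id$,
\[
\langle h,Qh\rangle=A+B,\qquad\|h\|^2\leq\Es|v|^2+B.
\]
Since $A\geq\lambda^*\Es|v|^2$ and $\lambda^*\leq1$, we get $\gamma\geq\lambda^*$. The triangle inequality for the seminorm $w\mapsto\Es[w^\top\nabla^2U\,w]^{1/2}$ gives
\[
\bar\lambda|m|^2\leq\big(\sqrt A+\sqrt{\kappa B}\big)^2\leq(1+\kappa)(A+B).
\]
Together with $\|h\|^2\leq|m|^2+(1+\beta)B$ and $\bar\lambda\leq1$, this yields $\bar\lambda\|h\|^2\leq4\kappa\langle h,Qh\rangle$.

Suppose now that $\gamma=0$. As $Q-\Id$ is compact, there is $h\neq0$ with $Qh=0$, so that $A=B=0$. Then $v=m$ is constant, $m\neq0$ by \eqref{eq:velocity}, and $m^\top\nabla^2U\,m=0$ almost everywhere. Hence $U$ is affine on every segment parallel to $m$ in the interior of $\sX$.

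We claim that $\sX+\R m=\sX$. Take $k$ with $m_k\neq0$, and extend the density $q_k^*$ by zero to $\R^{d_k}$. Testing \eqref{eq:velocity} with $f\in C_c^\infty(\R^{d_k})$ shows that its distributional derivative in the direction $m_k$ is the integrable function $-h_kq_k^*$. So on almost every line parallel to $m_k$, the density agrees a.e.\ with a continuous function. Choose such a line meeting the interior of $\sX_k$. On this line the density vanishes outside $\sX_k$, and it is bounded away from zero on bounded parts of the open chord cut by $\sX_k$, because $V_k$ is bounded there. The chord therefore has no finite endpoint. A closed convex set that contains a line is invariant under translations along it, which proves the claim.

Thus $U$ is affine on entire lines parallel to $m$, and these lines cover the interior of $\sX$. By Fubini's theorem $e^{-U}$ is not integrable, a contradiction.
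\end{proof}

RS-CAVI is nonlinear in $h$ for two reasons: $I$ is not quadratic, and the update \eqref{eq:tiltupdate} involves an exponential. The next two lemmas control these effects. The first one requires no third derivative of $U$.

\begin{lemma}\label{lm:taylor}
We have $\|Q-\Id\|\leq\kappa$. For $h\in\sH$ with $\|h\|\leq1/2$,
\[
\|\nabla I(h)-(Q-\Id)h\|\leq4\kappa\|h\|^2,\qquad\big|I(h)-\tfrac12\langle h,(Q-\Id)h\rangle\big|\leq2\kappa\|h\|^3.
\]
\end{lemma}

\begin{proof}
Fix unit vectors $g,g',u\in\sH$, and let $v,v'$ collect the fields of Lemma~\ref{lm:velocity}(i) for $g,g'$. By \eqref{eq:ibp}, the polynomial $p(z)=\langle g,\nabla^2I(zu)g'\rangle$ equals
\[
p(z)=\sum_{j\neq k}\Es\Big[v_j^\top\nabla^2_{jk}U\,v_k'\prod_{i\neq j,k}(1+zu_i)\Big],
\]
and we extend it to complex $z$. Let $N$ be the matrix $\nabla^2U$ with its diagonal blocks set to zero. Since $-\Id\preceq N\preceq L\,\Id$, its operator norm is at most $L$. In particular $|p(0)|=|\Es[v^\top Nv']|\leq\kappa$, which is the first claim.

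Let $z=e^{\mathrm i\theta}$ be non-real. As $u_j$ is real and centered,
\[
|1+zu_j|\geq|\sin\theta|,\qquad\Es|1+zu_j|\leq(1+\Es u_j^2)^{1/2}.
\]
Put $\Pi=\prod_i(1+zu_i)$, $w_j=v_j/(1+zu_j)$ and $w_j'=v_j'/(1+zu_j)$, so that $p(z)=\Es[w^\top Nw'\,\Pi]$. By independence,
\[
\Es\big[|w|^2|\Pi|\big]=\sum_j\Es\Big[\frac{|v_j|^2}{|1+zu_j|}\Big]\prod_{i\neq j}\Es|1+zu_i|\leq\frac{\sqrt e\,\beta}{|\sin\theta|},
\]
and the same holds for $w'$. The Cauchy--Schwarz inequality gives $|p(z)|\leq\sqrt e\,\kappa/|\sin\theta|$.

Since $|1-z^2|=2|\sin\theta|$, the polynomial $(1-z^2)p(z)-p(0)$ is bounded by $5\kappa$ on the unit circle. It vanishes at $0$, so by the Schwarz lemma it is bounded by $5\kappa|z|$ in the unit disc. For real $z\in[0,1/2]$ this gives
\[
|p(z)-p(0)|\leq\frac{5\kappa z+\kappa z^2}{1-z^2}\leq8\kappa z.
\]
Therefore $\|\nabla^2I(h)-\nabla^2I(0)\|\leq8\kappa\|h\|$ for $\|h\|\leq1/2$. We conclude by integrating along the segment from $0$ to $h$.
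\end{proof}

Let $\mu$ be log-concave with $C_P(\mu)\leq\beta$. We say that $\nu$ is an \emph{$s$-tilt} of $\mu$ if $\nu\propto e^{-\varphi}\mu$, where $\int\varphi\,d\mu=0$ and $\sqrt\beta\,\Lip(\varphi)\leq s$. The following estimates are in the spirit of Bobkov and Ledoux \cite{BL97}.

\begin{lemma}\label{lm:tilt}
Let $\nu\propto e^{-\varphi}\mu$ be an $s$-tilt with $s\leq1/8$, and let $h=d\nu/d\mu-1$. Then, with norms in $L^2(\mu)$,
\[
\log\int e^{-\varphi}d\mu\leq2s^2,\qquad\|h+\varphi\|\leq2s\|\varphi\|,\qquad\KL(\nu\|\mu)\geq\Big(\frac12-s\Big)\|h\|^2\geq\frac{\|h\|^2}3.
\]
\end{lemma}

\begin{proof}
All norms below are finite by exponential integrability. Set $\psi=e^{-\varphi}-1+\varphi$, $\bar\psi=\int\psi\,d\mu$ and $y=\|e^{-\varphi}-1\|$. The Poincar\'e inequality gives $\|\varphi\|\leq s$ and $\|\psi-\bar\psi\|\leq sy$. By convexity $0\leq\psi\leq\varphi(1-e^{-\varphi})$, so $0\leq\bar\psi\leq sy$. Hence $y\leq\|\varphi\|+\|\psi\|\leq\|\varphi\|+2sy$, and $y\leq\frac43\|\varphi\|$. The first two bounds now follow from
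\[
\int e^{-\varphi}d\mu=1+\bar\psi,\qquad h+\varphi=\frac{\psi-\bar\psi+\bar\psi\varphi}{1+\bar\psi}.
\]
In particular $\|h\|\leq\frac54s$. Since $\nabla(h^2)=-2h(1+h)\nabla\varphi$, the Poincar\'e inequality also gives
\[
\|h^2\|\leq\|h\|^2+2s\big(\|h\|+\|h^2\|\big).
\]
Thus $\|h^2\|\leq6s\|h\|$ and $\int|h|^3d\mu\leq6s\|h\|^2$. The last bound follows by integrating
\begin{equation}\label{eq:cubic}
(1+h)\log(1+h)-h\geq\frac{h^2}2-\frac{h^3}6,\qquad h\geq-1,
\end{equation}
against $\mu$.
\end{proof}

Lemma~\ref{lm:tilt} shows that the updates near $q^*$ are small tilts. Precisely, for $q\in\sD$ and $0<\varepsilon\leq1/8$,
\begin{equation}\label{eq:lip}
\KL(q\|q^*)\leq\varepsilon^2\quad\Longrightarrow\quad\sqrt\beta\,\Lip(\varphi_k)\leq3\kappa\varepsilon\ \text{ for every }k.
\end{equation}
Indeed, let $f(x_{-k})$ be centered under $q^*_{-k}$ with $\sqrt\beta\,\Lip(f)\leq\varepsilon$. The variational formula for the entropy and Lemma~\ref{lm:tilt} give $\int f\,dq_{-k}\leq\varepsilon^2+\log\Es e^f\leq3\varepsilon^2$. By homogeneity, $|\int f\,d(q_{-k}-q^*_{-k})|\leq3\varepsilon\sqrt\beta\,\Lip(f)$ for every Lipschitz $f$. We obtain \eqref{eq:lip} by taking $f=U(x_k,\cdot)-U(y_k,\cdot)$, which is $L|x_k-y_k|$-Lipschitz.

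We can now show that a small optimality gap forces closeness to $q^*$. Set
\[
\Delta=\frac{\gamma^3}{10^4\kappa^2}.
\]

\begin{lemma}\label{lm:growth}
If $q\in\sD$ and $G(q)\leq\Delta$, then $\KL(q\|q^*)\leq2G(q)/\gamma$. In particular $q^*$ is the only minimizer of \eqref{eq:MF}.
\end{lemma}

\begin{proof}
Let $\varepsilon=\gamma/(50\kappa)$ and $a=1-\gamma/2$. By \eqref{eq:decomp}, we have to show that
\[
J(q)=a\,\KL(q\|q^*)+I(q)
\]
is non-negative.

\emph{Step 1: $J(q)\geq0$ for every $q\in\sD$ with $\KL(q\|q^*)\leq\varepsilon^2$.} We replace the factors, one after the other, by $6\kappa\varepsilon$-tilts of the $q_k^*$, without increasing $J$ or $\KL(\cdot\|q^*)$. To treat the $k$-th factor, compute $\varphi_k$ from the current factors and let $\nu_t\propto e^{-t\varphi_k}q_k^*$ for $t\in[0,1/a]$. Since $1/a\leq2$, these are $6\kappa\varepsilon$-tilts by \eqref{eq:lip}. Moreover $\nu_t$ minimizes $\nu\mapsto\KL(\nu\|q_k^*)+t\int\varphi_k\,d\nu$.

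If $\KL(\nu_{1/a}\|q_k^*)\leq\KL(q_k\|q_k^*)$, we replace $q_k$ by $\nu_{1/a}$, which minimizes $J$ in this factor. Otherwise, by continuity, there is $t<1/a$ with $\KL(\nu_t\|q_k^*)=\KL(q_k\|q_k^*)$. If $t=0$, then $q_k=\nu_0$ already. If $t>0$, minimality of $\nu_t$ gives $\int\varphi_k\,d\nu_t\leq\int\varphi_k\,dq_k$, and we replace $q_k$ by $\nu_t$.

We may therefore assume that all factors are $s$-tilts with $s=6\kappa\varepsilon\leq1/8$. Write $q_k=(1+h_k)q_k^*$. By Lemma~\ref{lm:tilt}, $\|h\|\leq2\varepsilon$. Lemmas~\ref{lm:taylor} and~\ref{lm:tilt} then give
\[
J(q)\geq\Big(\frac a2-s+\frac{\gamma-1}2-4\kappa\varepsilon\Big)\|h\|^2=\Big(\frac\gamma4-10\kappa\varepsilon\Big)\|h\|^2\geq0.
\]

\emph{Step 2: $G(q)\leq\Delta$ implies $\KL(q\|q^*)\leq\varepsilon^2$.} Along the geodesic from $q^*$ to $q$, the function $t\mapsto\KL(q_t\|q^*)$ is finite, convex and lower semicontinuous on $[0,1]$, hence continuous. If the implication failed, this function would equal $\varepsilon^2$ at some $t$. Step 1 would then give $G(q_t)\geq\gamma\varepsilon^2/2=2\Delta$, contradicting \eqref{eq:geo}.

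Every minimizer is log-concave, hence in $\sD$, and uniqueness follows.
\end{proof}

To use \eqref{eq:LZstep} we need a bound in Wasserstein distance, also far from $q^*$. Without strong convexity no such bound holds for general $q$, but one does hold for log-concave $q$.

\begin{lemma}\label{lm:distance}
Every log-concave $q\in\sD$ satisfies
\begin{equation}\label{eq:PL}
W_2^2(q,q^*)\leq C\beta\max\Big\{\frac{G(q)}\gamma,\frac{G(q)^2}{\Delta^2}\Big\},\qquad
D(q)\geq\frac{1}{C\beta}\min\big\{\gamma G(q),\Delta^2\big\}.
\end{equation}
\end{lemma}

\begin{proof}
We may assume $G(q)>0$. The second bound follows from the first and \eqref{eq:LZstep}. To prove the first, let
\[
\alpha=\frac1{16C_M^2},\qquad t=\min\Big\{1,\frac{\alpha^2\Delta}{G(q)}\Big\}.
\]
Let $(X,Y)$ be the optimal coupling of $q^*$ and $q$, and let $Z=(1-t)X+tY$. Then $(X,Z)$ is the optimal coupling of $q^*$ and $q_t$. By \eqref{eq:geo} and Lemma~\ref{lm:growth}, $\KL(q_t\|q^*)\leq\alpha^2$. Pinsker's inequality gives $\int\min\{q_t,q^*\}\geq1-\alpha$.

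\emph{Step 1: most of $q$ lies near $q^*$.} Enlarging the probability space, let $\mathcal E$ be an event with conditional probability $\min\{1,q^*(Z)/q_t(Z)\}$ given $(X,Y)$. Its probability is at least $1-\alpha\geq1/2$. The laws $\nu_X,\nu_Y,\nu_Z$ of $X,Y,Z$ given $\mathcal E$ therefore satisfy
\[
\nu_X\leq2q^*,\qquad\nu_Z\leq2q^*,\qquad\nu_Y\leq2q.
\]
By \eqref{eq:peyre}, both $\nu_X$ and $\nu_Z$ are within distance $2\sqrt\beta$ of $q^*$. Optimality of a coupling is preserved by restriction \cite[Theorem~4.6]{V09}, so the conditional second moment of $Z-X$ given $\mathcal E$ is $W_2^2(\nu_X,\nu_Z)\leq16\beta$. Since $Y-X=(Z-X)/t$, we obtain
\begin{equation}\label{eq:nuY}
W_2(\nu_Y,q^*)\leq\frac{4\sqrt\beta}t+2\sqrt\beta\leq\frac{6\sqrt\beta}t.
\end{equation}

\emph{Step 2: the Poincar\'e constant of $q$.} Let $f$ be $1$-Lipschitz. Take two independent copies of $(Y,\mathcal E)$ and distinguish whether both events occur. If they do, we compare with $q^*$ using \eqref{eq:nuY}. The complement has probability at most $2\alpha$, and there we use the Cauchy--Schwarz inequality. This gives
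\[
\iint|f(y)-f(y')|\,q(dy)\,q(dy')\leq\sqrt{2\beta}+\frac{12\sqrt\beta}t+\sqrt{2\alpha}\sqrt{2C_P(q)}.
\]
As $q$ is log-concave, $C_P(q)$ is finite and \eqref{eq:milman} applies. Since $2C_M\sqrt\alpha=1/2$, the last term can be absorbed, and $C_P(q)\leq C\beta/t^2$. Applying \eqref{eq:peyre} to $\nu_Y\leq2q$ and using \eqref{eq:nuY}, we get $W_2^2(q,q^*)\leq C\beta/t^2$. This is the claim when $t<1$.

\emph{Step 3: the case $t=1$.} Now $C_P(q)\leq C\beta$, and $\nu_Y=\nu_Z$ is dominated by both $2q$ and $2q^*$. Comparing means with the mean under $\nu_Y$, we find
\[
\Big|\int f\,d(q-q^*)\Big|\leq\Var_q(f)^{1/2}+\Var_{q^*}(f)^{1/2}.
\]
The mixture $\mu=(q+q^*)/2$ thus satisfies $\Var_\mu(f)\leq\Var_q(f)+\Var_{q^*}(f)$, and $C_P(\mu)\leq C\beta$. Moreover
\[
\chi^2(q\|\mu)=\chi^2(q^*\|\mu)=\int\frac{(q-q^*)^2}{2(q+q^*)}\leq\int\big(\sqrt q-\sqrt{q^*}\big)^2\leq\KL(q\|q^*)\leq\frac{2G(q)}\gamma.
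\]
We conclude by \eqref{eq:peyre} and the triangle inequality through $\mu$.
\end{proof}

Lemma~\ref{lm:distance} already implies geometric convergence. For the sharp rate we study the linearized algorithm. We identify each block with a subspace of $\sH$, so that the linearized update of block $k$ is
\[
T_kh=h-(Qh)_k.
\]

\begin{lemma}\label{lm:linear}
The function $r_K$ is increasing, and $r=r_K(\gamma)$ satisfies $2\gamma/(1+\gamma)\leq r\leq\min\{1,\gamma\Lambda\}$. Let
\[
\Phi(h)=\|h\|^2+b\langle h,Qh\rangle,\qquad b=1-\frac r{\gamma\Lambda}\in[0,1].
\]
Then, for all $h\in\sH$,
\begin{equation}\label{eq:linear}
\sum_k\big(\Phi(T_kh)-\Phi(h)\big)=-r\,\Phi(h)-\frac r{\gamma\Lambda}\big\langle h,(Q-\gamma\Id)(\Lambda\Id-Q)h\big\rangle\leq-r\,\Phi(h).
\end{equation}
\end{lemma}

\begin{proof}
Write the polynomial \eqref{eq:r} as $P(x)=x(x-\gamma)+\Lambda(2\gamma-(1+\gamma)x)$. We have
\[
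P(1)=(1-\gamma)(1-\Lambda)\leq0,\qquad P(\gamma\Lambda)=\gamma\Lambda(2-\gamma-\Lambda)\leq0.
\]
Hence the roots are real and $r\leq\min\{1,\gamma\Lambda\}$, with $r=1$ exactly when $\gamma=1$. Also, any $x<1$ with $P(x)>0$ is smaller than $r$. For $\gamma<1$ this applies to $x=2\gamma/(1+\gamma)$. For fixed $x\in(0,1)$, the value $P(x)$ is concave in $\gamma$ and positive at $\gamma=1$. If it vanishes at some $\gamma$, it is therefore positive at all larger $\gamma\leq1$, which proves monotonicity.

Since the diagonal blocks of $Q$ are identities,
\begin{align*}
\sum_k\big(\|T_kh\|^2-\|h\|^2\big)&=\|Qh\|^2-2\langle h,Qh\rangle,\\
\sum_k\big(\langle T_kh,QT_kh\rangle-\langle h,Qh\rangle\big)&=-\|Qh\|^2.
\end{align*}
Adding $r\Phi(h)$ to the left-hand side of \eqref{eq:linear} thus gives the quadratic form of
\[
(1-b)Q^2-(2-rb)Q+r\,\Id=\frac r{\gamma\Lambda}(Q-\gamma\Id)(Q-\Lambda\Id).
\]
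Here the coefficients of $Q$ agree because $P(r)=0$. Finally, $Q-\gamma\Id$ is positive semi-definite with diagonal blocks $(1-\gamma)\Id$, so
\[
\|(Q-\gamma\Id)^{1/2}h\|\leq\sqrt{1-\gamma}\sum_k\|h_k\|\leq\sqrt{K(1-\gamma)}\,\|h\|.
\]
The spectrum of $Q$ therefore lies in $[\gamma,\Lambda]$, which gives the inequality in \eqref{eq:linear}.
\end{proof}

We transfer this estimate to the algorithm itself. Given $\eta\in(0,1/2]$, set
\[
\rho=1-(1-\eta)\frac rK,\qquad\delta=\frac{\eta\gamma}{60\kappa^3},\qquad\Delta'=\frac{\gamma\delta^2}6\leq\Delta.
\]

\begin{lemma}\label{lm:local}
Let $q$ have factors $q_k=(1+h_k)q_k^*$ with $\|h\|\leq\delta$. Updating the $k$-th factor changes $h$ into $T_kh+e_k$, where $e=(e_1,\dots,e_K)\in\sH$ satisfies $\|e\|\leq16\kappa^2\|h\|^2$. Moreover
\[
\frac1K\sum_k\Phi(T_kh+e_k)\leq\rho\,\Phi(h),\qquad G(q)\leq2\kappa\|h\|^2,\qquad\|h\|^2\leq\Phi(h)\leq3\kappa\|h\|^2.
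\]
\end{lemma}

\begin{proof}
The last two claims follow from \eqref{eq:decomp}, Lemma~\ref{lm:taylor} and $\KL(q\|q^*)\leq\|h\|^2$. By \eqref{eq:lip}, the updated factor $q_k^+=(1+h_k^+)q_k^*$ is an $s$-tilt with $s=3\kappa\|h\|\leq1/8$. By Lemma~\ref{lm:taylor}, $\varphi=\nabla I(h)$ satisfies $\|\varphi\|\leq2\kappa\|h\|$. The $k$-th block of $T_kh$ is $((\Id-Q)h)_k$, so $e=h^+-(\Id-Q)h$. Lemmas~\ref{lm:taylor} and~\ref{lm:tilt} give
\[
\|e\|\leq\|h^++\varphi\|+\|\varphi-(Q-\Id)h\|\leq2s\|\varphi\|+4\kappa\|h\|^2\leq16\kappa^2\|h\|^2.
\]
Since $(QT_kh)_k=0$,
\[
\sum_k\big(\Phi(T_kh+e_k)-\Phi(T_kh)\big)=2\langle(\Id-Q)h,e\rangle+(1+b)\|e\|^2\leq60\kappa^3\|h\|^3.
\]
The right-hand side is at most $\eta\gamma\|h\|^2\leq\eta r\,\Phi(h)$. It remains to add \eqref{eq:linear}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
The claims on $\gamma$ and on uniqueness are Lemmas~\ref{lm:gap} and~\ref{lm:growth}. Write $G_n=G(q^{(n)})$, a non-increasing sequence, and assume $G_0>0$. If $q^{(0)}$ is log-concave, then so are all iterates, and \eqref{eq:PL} gives
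\[
D(q^{(n)})\geq\frac1{C\beta}\min\Big\{\gamma,\frac{\Delta^2}{G_0}\Big\}\,G_n.
\]
This proves \eqref{eq:noburn} by induction.

For \eqref{eq:main} we use three stopping times. Let $\tau_1$ be the first time at which every factor has been updated. Let $\tau_2$ be the first $n\geq\tau_1$ with $G_n\leq\Delta'$. Let $\tau_3$ be the first time at which every factor has been updated again after $\tau_2$. Step 2 shows that they are almost surely finite.

\emph{Step 1: after $\tau_3$.} For $n\geq\tau_2$, Lemma~\ref{lm:growth} gives $\KL(q^{(n)}\|q^*)\leq2G_n/\gamma\leq\delta^2$. By \eqref{eq:lip}, every factor computed from such an iterate is a $3\kappa\delta$-tilt, and $3\kappa\delta\leq1/8$. Lemma~\ref{lm:tilt} then shows that, for $n\geq\tau_3$, we have $q_k^{(n)}=(1+h_k^{(n)})q_k^*$ with
\begin{equation}\label{eq:trapped}
\|h^{(n)}\|^2\leq3\,\KL(q^{(n)}\|q^*)\leq\frac{6G_n}\gamma\leq\delta^2.
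\end{equation}
So Lemma~\ref{lm:local} applies at all these times. On $\{\tau_3\leq n\}$, the conditional expectation of $G_n$ given the history up to $\tau_3$ is at most
\[
2\kappa\,\rho^{n-\tau_3}\,\Phi(h^{(\tau_3)})\leq\frac{36\kappa^2}\gamma\,\rho^{n-\tau_3}G_0.
\]
On $\{\tau_3>n\}$ the right-hand side exceeds $G_0\geq G_n$. Hence
\begin{equation}\label{eq:reduce}
\E[G_n]\leq\frac{36\kappa^2}\gamma\,\E[\rho^{-\tau_3}]\,\rho^nG_0.
\end{equation}

\emph{Step 2: tails of the three durations.} Let $\sigma'=1-(1-\eta/2)/K$. We show that each $S\in\{\tau_1,\ \tau_2-\tau_1,\ \tau_3-\tau_2\}$ satisfies, conditionally on the history up to its start,
\begin{equation}\label{eq:tail}
\PP(S>n)\leq A_S\,(\sigma')^n\qquad\text{for all }n\geq0,
\end{equation}
with a deterministic $A_S\geq1$. For the first and the third, a union bound gives $A_S=K$.

After $\tau_1$ the iterates are log-concave, so $D(q^{(n)})\geq\omega(G_n)$ for a non-decreasing function $\omega$. By \eqref{eq:LZstep} and \eqref{eq:PL}, we can take
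\[
\omega(u)=\lambda^*u\quad\text{in case (a)},\qquad\omega(u)=\frac{\min\{\gamma u,\Delta^2\}}{C\beta}\quad\text{in case (b)}.
\]
Let $\Theta(u)=\int_{\Delta'}^udt/\omega(t)$ and $\theta=\log(2/\eta)$. Put $M_n=e^{\theta\Theta(G_n)}$, with $M_n=0$ if $G_n=0$. By monotonicity of $\omega$, updating factor $k$ multiplies $M_n$ by at most $e^{-\theta y_k}$, where $y_k=D_k(q^{(n)})/\omega(G_n)$. The function $y\mapsto1-e^{-\theta y}$ is increasing and subadditive on $[0,\infty)$, and $\sum_ky_k\geq1$ for $n\geq\tau_1$. Therefore
\[
\frac1K\sum_ke^{-\theta y_k}\leq1-\frac{1-e^{-\theta}}K=\sigma'.
\]
Since $M_n>1$ whenever $G_n>\Delta'$, Markov's inequality gives \eqref{eq:tail} for $\tau_2-\tau_1$ with $A_S=e^{\theta\Theta_+}$, where $\Theta_+=\max\{\Theta(G_0),0\}$.

\emph{Step 3: conclusion.} Let $\sigma=1-(1-\eta)/K$, so that $\sigma'<\sigma\leq\rho$. Summation by parts in \eqref{eq:tail} bounds the conditional expectation of $\sigma^{-S}$ by
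\[
1+A_S\,\frac{1-\sigma}{\sigma-\sigma'}\leq\frac{3A_S}\eta.
\]
Thus $\E[\sigma^{-\tau_3}]\leq27K^2\eta^{-3}e^{\theta\Theta_+}$. As $\log(1/\sigma)\geq1/(2K)$, this is at most $\sigma^{-n_1}$ with
\[
n_1=2K\big(\log(27K^2/\eta^3)+\theta\Theta_+\big).
\]
We have $\rho=\sigma^c$ for some $c\in(0,1]$, so Jensen's inequality gives $\E[\rho^{-\tau_3}]\leq\rho^{-n_1}$. Since $\log(1/\rho)\geq\gamma/(2K)$, the bound \eqref{eq:reduce} implies \eqref{eq:main} for any
\[
n_0\geq n_1+\frac{2K}\gamma\log\frac{36\kappa^2}\gamma.
\]
Finally $\log_+(G_0/\Delta')\leq C\ell$. Hence $\Theta_+\leq C\ell/\lambda^*$ in case (a), and $\Theta_+\leq C\beta(\ell/\gamma+G_0/\Delta^2)$ in case (b). With $\lambda^*\leq\gamma\leq1\leq\beta$ and the definition of $\Delta$, this gives the stated values of $n_0$.
\end{proof}

\appendix

\section{Velocity fields on a convex domain}\label{app:velocity}

\begin{proof}[Proof of Lemma~\ref{lm:velocity}]
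Write $\mu=q_k^*$ and $V=V_k$, and let $\Omega$ be the interior of $\sX_k$. By the Poincar\'e inequality, the linear form $\nabla f\mapsto\int gf\,d\mu$ has norm at most $\sqrt\beta\,\|g\|_{L^2(\mu)}$ on a subspace of $L^2(\mu;\R^{d_k})$. The Riesz representation theorem gives (i).

For (ii), exhaust $\Omega$ by an increasing sequence of smooth bounded convex open sets $\Omega_i$ with closures in $\Omega$. Let $V^i$ be mollifications of $V$, smooth and convex near $\overline{\Omega}_i$, such that $\sup_{\Omega_i}|V^i-V|\to0$ and $\nabla^2V^i\to\nabla^2V$ almost everywhere. Let $\mu_i\propto e^{-V^i}\mathbf 1_{\Omega_i}$. Then $\sup_{\Omega_i}|d\mu_i/d\mu-1|\to0$. The $\mu_i$ are log-concave with bounded second moments, so $\sup_iC_P(\mu_i)<\infty$.

Choose smooth $g_i$ with $\int g_i\,d\mu_i=0$ and $g_i\mathbf 1_{\Omega_i}\to g$ in $L^2(\mu)$. The equation $-\operatorname{div}(e^{-V^i}\nabla u_i)=g_ie^{-V^i}$ on $\Omega_i$, with homogeneous Neumann condition, has a solution that is smooth up to the boundary. The field $v_i=\nabla u_i$ satisfies
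\begin{equation}\label{eq:approx}
\int g_if\,d\mu_i=\int v_i\cdot\nabla f\,d\mu_i,\qquad
\int\big(|\nabla v_i|_{\mathrm{HS}}^2+v_i^\top\nabla^2V^i\,v_i\big)\,d\mu_i\leq\int g_i^2\,d\mu_i.
\end{equation}
The inequality follows from the weighted Reilly formula \cite[Theorem~1.1]{KM17}: the difference between its two sides is the boundary integral of the second fundamental form evaluated at $v_i$, which is non-negative by convexity.

Taking $f=u_i$ gives $\int|v_i|^2d\mu_i\leq C_P(\mu_i)\int g_i^2\,d\mu_i$. Along a subsequence, $v_i\mathbf 1_{\Omega_i}$ therefore converges to some $v$ weakly in $L^2(\mu)$, weakly in $H^1$ on relatively compact subsets of $\Omega$, and almost everywhere by Rellich's theorem. The identity in \eqref{eq:approx} passes to the limit, so $v$ is a velocity field for $g$. Weak lower semicontinuity and Fatou's lemma give
\[
\int\big(|\nabla v|_{\mathrm{HS}}^2+v^\top\nabla^2V\,v\big)\,d\mu\leq\int g^2\,d\mu.
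\]
We conclude by applying the Poincar\'e inequality to each component of $v$.
\end{proof}

\section{Lower bounds on the rate and on the burn-in}\label{app:lower}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
\emph{For (a), the worst case.} The matrix $A=\lambda\Id+(1-\lambda)\mathbf 1\mathbf 1^\top$ has unit diagonal, and its eigenvalues are $\lambda$ and $K-(K-1)\lambda$. So Assumption~\ref{ass} holds with $\lambda^*=\lambda$. Theorem~\ref{thm:main} and the monotonicity of $r_K$ give $\rho(\pi)\leq1-r_K(\lambda)/K$.

Start from $\mathcal N(m^{(0)},\Id)$ with $m^{(0)}\neq0$. The iterates are of the form $\mathcal N(m,\Id)$ with $G=\frac12m^\top Am$, and an update subtracts $(Am)_k$ from the $k$-th coordinate of $m$. The algebra leading to \eqref{eq:linear} applies on $\R^K$ with $(A,\lambda)$ in place of $(Q,\gamma)$, and now $(A-\lambda\Id)(\Lambda\Id-A)=0$. Therefore
\[
\E[\Phi(m^{(n)})]=\Big(1-\frac{r_K(\lambda)}K\Big)^n\Phi(m^{(0)}).
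\]
Since $\Phi$ and $G$ are both positive definite quadratic forms on $\R^K$, the claim follows.

\emph{For (b), a general target.} Suppose first that $\gamma=1$, and take $q^{(0)}\in\sD$ with $q_1^{(0)}\neq q_1^*$. With probability $(1-1/K)^n$ the first factor has not been updated by time $n$. On that event, Lemma~\ref{lm:growth} gives $G_n\geq\min\{\Delta,\frac12\KL(q_1^{(0)}\|q_1^*)\}$. Hence $\rho(\pi)\geq1-1/K$.

Now let $\gamma<1$. By compactness of $Q-\Id$, there is a unit vector $u$ with $Qu=\gamma u$. Since $r_K(\gamma)>\gamma$, we can fix $\eta$ such that $\rho<1-\gamma/K$. Choose $u'\in\sH$ with bounded components and $\langle u,u'\rangle=1$, and start from $h^{(0)}=su'$ for a small $s>0$.

For $s$ small enough we have $|h_k^{(0)}|\leq1$, and $G_0\leq\Delta'$ by Lemma~\ref{lm:local}. By \eqref{eq:cubic}, the initial factors satisfy $\|h_k^{(0)}\|^2\leq3\,\KL(q_k^{(0)}\|q_k^*)$. The same holds for all updated factors, which are $3\kappa\delta$-tilts. So \eqref{eq:trapped} holds for all $n\geq0$, and Lemma~\ref{lm:local} gives $\E\|h^{(n)}\|^2\leq3\kappa\|u'\|^2s^2\rho^n$. By the same lemma, $a_n=\E\langle u,h^{(n)}\rangle$ satisfies $a_0=s$ and
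\[
\Big|a_{n+1}-\Big(1-\frac\gamma K\Big)a_n\Big|\leq\frac{16\kappa^2}K\,\E\|h^{(n)}\|^2.
\]
Because $\rho<1-\gamma/K$, summing these inequalities yields $(1-\gamma/K)^{-n}a_n\geq s-C's^2$, with $C'$ independent of $n$ and $s$. For small $s$, we conclude from \eqref{eq:trapped} and Jensen's inequality that
\[
\E[G_n]\geq\frac\gamma6\,a_n^2\geq\frac{\gamma s^2}{24}\Big(1-\frac\gamma K\Big)^{2n}.\qedhere
\]
\end{proof}

We finish with the two claims of Remark~\ref{rk:burn}. In the Gaussian example above, let $\lambda<1$ and $Am^{(0)}=\lambda m^{(0)}$. Then $\E[G_1]=(1-\lambda/K)G_0$. Since $r_K(\lambda)>\lambda$, the bound \eqref{eq:main} fails with $n_0=0$ when $\eta$ is small.

Next take $U(x_1,x_2)=\frac12(x_1-x_2)^2+\sqrt{1+x_1^2}$ on $\R^2$ and $q^{(0)}=\mathcal N(a,1)^{\otimes2}$ with $a$ large, so that $G_0=a+\mathcal O(1)$. The derivative of the potential of an updated factor has mean zero under that factor. Hence its mean is within distance $1$ of the mean of the other factor, and both means are at least $a/2$ for $n\leq a/2$. For such $n$, the variational formula for the entropy gives
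\[
F(q^{(n)})\geq\frac a4-\log\int e^{x_1/2}\,d\pi=\frac a4-\mathcal O(1).
\]
For this fixed target and fixed $\eta$, the bound \eqref{eq:main} therefore requires $n_0\geq G_0/2-\mathcal O(1)$.

\end{document}
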